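\documentclass[a4paper,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{notations}{Notations}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}

\title{Controlling the spike times of several periodically firing\\ ChR2 neurons with a single light}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finitely many uncoupled conductance-based neurons that express light-gated channels and receive the same light. The neuron models are analytic and satisfy two explicit conditions, which we check for the Hodgkin-Huxley, reduced Hodgkin-Huxley and Morris-Lecar models. The photocycles include the 3-state and 4-state models of ChR2. We prove that the potentials and gating variables of all the cells are jointly accessible, unless the driving force of one photocurrent stays zero, or those of two photocurrents stay proportional, under every light. Suppose next that a constant light, possibly zero, gives each cell an exponentially stable firing cycle. We prove that an arbitrarily weak modulation of this light leads from any pattern of phases to any other if and only if such a proportionality never occurs on the cycles. From any state attracted by the cycles, each cell can then be made to spike at its own prescribed, sufficiently late time. In particular the minimal time to a synchronous spike is finite. No phase reduction is made.
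\end{abstract}

\section*{Introduction}

This paper asks which spike times a single light source can impose on several neurons. We work with the models of Renault, Thieullen and Tr\'elat \cite{RTT}, who coupled conductance-based equations to the photocycles of Channelrhodopsin-2 (ChR2) proposed in \cite{Nikolic} and studied how to make one neuron spike in minimal time. Genetic targeting selects a population of cells, but a beam that covers this population gives the same signal to all its members. Before one can minimize the time to a joint event, such as a synchronous spike, one has to know whether the event can be produced at all.

The question has been studied for simplified neurons. Ching and Ritt \cite{CR} and Nandi, Sch\"attler, Ritt and Ching \cite{Nandi} treat selective spiking of integrate-and-fire cells under a common conductance. The closest result to ours is that of Li, Dasanayake and Ruths \cite{Li}. They prove the controllability of finite ensembles of phase oscillators with distinct frequencies, for three explicit trigonometric models driven directly by a current. Populations of identical phase oscillators are considered in \cite{KZA,MM}. For a single conductance-based neuron driven by a current, Orieux, Guillamon and Huguet \cite{OGH} obtain local controllability near a cycle, with a numerical verification of the bracket condition in the Hodgkin-Huxley case. Generic finite ensembles of nonlinear systems are controllable \cite{ABS}, but this gives no information on a given model.

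A specific argument is needed, for two reasons. First, cells of one type are far from generic. They may have the same period and differ only by the amount of opsin that they express. Second, a common input can leave hidden quantities unchanged: $N$ identical oscillators with a sinusoidal phase response have $N-3$ constants of motion \cite{WS}. To exclude such quantities by computing Lie brackets one by one is impractical. For a single cell with the 4-state photocycle, the brackets of second order are already cumbersome \cite[Section 2.3]{RTT}.

We show that, under two explicit conditions on each neuron, the only obstructions are the obvious ones (Theorem \ref{rank}). For cells that fire on exponentially stable cycles we deduce a necessary and sufficient condition for every pattern of phases to be reachable from every other (Theorem \ref{timing}). The number of cells, the number of gates and the number of states of the photocycles are arbitrary. The proof rests on the fact that light acts through a conductance. A conductance contracts the voltage axis toward its reversal potential, and this contraction isolates each Taylor coefficient of the neuron at that potential.

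Two general ideas are borrowed. That non-isomorphic systems should be simultaneously controllable is familiar for systems on simple Lie groups (see for example \cite{BST}). The use of recurrence to pass from accessibility to controllability is classical \cite{Bonnard,Li}. Our system is dissipative, so we obtain recurrence from the theory of circle maps \cite{Arnold,Herman}.

Section \ref{prelim} defines the models and states the classical results that we use. Section \ref{main} contains the two theorems and their consequences for minimal time problems and for infinite populations. Section \ref{applications} applies them to the Morris-Lecar model and to both Hodgkin-Huxley models.

\section{Preliminaries}\label{prelim}

\subsection{Neurons and photocycles}

The control is the light intensity, a measurable function $u$ with values in $[0,u_{max}]$, where $u_{max}>0$.

\begin{definition}\label{defcell}
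A \emph{cell} is a system
\begin{equation}\label{cell}
\dot V=f(V,x)+s(y)(E-V),\qquad \dot x=a(V,x),\qquad \dot y=(A+uB)y,
\end{equation}
with the following properties.
\begin{itemize}
\item The gates $x\in\R^n$ obey $\dot x_l=\alpha_l(V)(1-x_l)-\beta_l(V)x_l$, with $\alpha_l,\beta_l$ positive and analytic on $\R$.
\item The function $f$ is a finite sum of products of an analytic function of $V\in\R$ and an analytic function of $x\in\R^n$. It grows at most linearly in $V$ for $x\in[0,1]^n$.
\item The vector $y$, whose entries sum to $1$, lists the occupancies of the finitely many states of the opsin. The photoconductance is $s(y)=\sum_e\sigma_ey_e$, with $\sigma_e>0$ for open states and $\sigma_e=0$ for closed states.
\item The matrices $A$ and $B$ have nonnegative off-diagonal entries and zero column sums, $B\ne0$, and $A+B$ is irreducible. Every transition of $B$ goes from a closed state to an open state.
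\end{itemize}
\end{definition}

The capacitance is absorbed in $f$ and $s$, and the attenuation of light is absorbed in $B$. The constant $E$ is the reversal potential of the opsin. We call $(V,x)$ the \emph{neuronal variables}. A state is \emph{physiological} if $x\in[0,1]^n$ and $y\ge0$. From such a state the solutions exist for all $t\ge0$ and remain physiological.

Both photocycles of \cite{RTT} are of this form. In the 3-state model, light drives $c\to o$ and the other transitions are $o\to d\to c$. In the 4-state model, light drives $c_1\to o_1$ and $c_2\to o_2$, and the other transitions are $o_1\to c_1$, $o_2\to c_2$, $o_1\leftrightarrow o_2$ and $c_2\to c_1$.

Put $I(x)=f(E,x)$. Our two conditions concern one neuron at a time.
\begin{itemize}
\item[(H1)] For every $x\in(0,1)^n$ and every nonzero $p\in\R^n$, the function $V\mapsto\langle p,a(V,x)\rangle$ is not constant.
\item[(H2)] For some $x$ with $I(x)\neq0$, the function
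\[
V\mapsto R(V,x):=f(V,x)-(V-E)\frac{\langle\nabla I(x),a(V,x)\rangle}{I(x)}
\]
is not a polynomial.
\end{itemize}

\subsection{Orbits of analytic affine systems}

Take $N$ cells, indexed by $j$ and driven by the same $u$. With the clock $\dot t=1$, they form an analytic system $\dot q=X(q)+uY(q)$ on an affine space of some dimension $d$. Let $M$ be the orbit of the initial point under the flows of the fields $X+uY$. It is a connected immersed analytic manifold, which contains all trajectories from that point. Its tangent spaces are spanned by $X$, $Y$ and their iterated brackets (\cite{Nagano}, \cite[Chapter 5]{AS}).

Fix two distinct intensities $\bar u,u_1\in[0,u_{max}]$, which may be arbitrarily close. A \emph{train} is a control with values in $\{\bar u,u_1\}$ that has finitely many switchings and equals $\bar u$ after the last one. Let $L=2d$. To $w\in(0,\infty)^L$ we associate the train that takes the values $u_1,\bar u,u_1,\dots$ for the durations $w_1,\dots,w_L$. We write $e(w)\in M$ for the point reached at time $w_1+\dots+w_L$.

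\begin{itemize}
\item[(O1)] The map $e$ is a submersion into $M$ at almost every $w$.
\end{itemize}
Indeed, Krener's construction (\cite{Krener}, \cite[Chapter 8]{AS}) gives a concatenation of $\dim M$ arcs whose endpoint has rank $\dim M$ as a function of the durations. Inserting arcs of length zero, we get a point of $[0,\infty)^L$ where $e$ has this rank, and $e$ is analytic. We also use the following standard facts.
\begin{itemize}
\item[(O2)] An analytic function that vanishes on a nonempty open subset of $M$ vanishes on $M$. An analytic field that is tangent to $M$ on such a subset is tangent to $M$ everywhere.
\item[(O3)] If $U$ and $H$ are tangent to $M$ near $q\in M$, then so is $[U,H]$, and the pull-back $(e^{\tau U})^*H(q)$ belongs to $T_qM$ for small $\tau$.
\end{itemize}

\subsection{Asymptotic phase and circle maps}\label{phase}

We say that a cell \emph{fires periodically} if, for $u\equiv\bar u$, it has a nonconstant physiological periodic orbit whose nontrivial Floquet multipliers lie in the open unit disc. A \emph{spike} is a crossing of a given threshold $V_s$ with $\dot V>0$, and we require the orbit to contain one. Let $P$ be the least period. We parametrize the orbit by $\Gamma:\T=\R/\mathbb Z\to$ states, so that $t\mapsto\Gamma(t/P)$ is a solution with a spike at $t=0$.

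On the cycle $y$ is constant, because a Markov generator has no nonzero imaginary eigenvalue. Moreover $P$ is the least period of $V$. Indeed, if $V$ has period $P'$, then $x(t+P')-x(t)$ is periodic and solves a decaying linear equation, so it is zero.

We use two classical results.
\begin{itemize}
\item[(P1)] The basin of the cycle is open and carries a smooth function $\theta$ with values in $\T$, the asymptotic phase. Under $u\equiv\bar u$ we have $\dot\theta=1/P$, and the distance between $q(t)$ and $\Gamma(\theta(q(0))+t/P)$ tends to $0$, uniformly on compact subsets of the basin \cite{Guck}.
\item[(P2)] For every $\eta>0$, the identity has a $C^\infty$ neighborhood among the diffeomorphisms of $\T$ with the following property. For each $\psi$ in it, the set of $c\in\T$ such that $\psi+c$ is topologically conjugate to a rotation has measure greater than $1-\eta$ \cite{Arnold,Herman}.
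\end{itemize}

\section{Control of several cells by one light}\label{main}

\subsection{The Lie bracket configuration}

\begin{definition}
Two cells $i\neq j$ are \emph{locked} at given initial states if there is a constant $\kappa\neq0$ such that
\[
V_j(t)-E_j=\kappa\,(V_i(t)-E_i)
\]
for all $t\ge0$ and all controls. A cell is \emph{frozen} if $V(t)=E$ for all $t\geq0$ and all controls.
\end{definition}

By (O1) and (O2), these identities hold along all trajectories if and only if they hold on $M$. A cell is not frozen if $V(0)\ne E$, or if it starts on a cycle.

\begin{theorem}\label{rank}
Let $N$ cells satisfy (H1) and (H2) and start from physiological states, none of them frozen. Then exactly one of the following holds.
\begin{itemize}
\item[i)] Two of the cells are locked.
\item[ii)] All the coordinate fields $\partial_{V_j}$ and $\partial_{x_{j,l}}$ are tangent to $M$.
\end{itemize}
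In case ii), for every $T>0$, the set of values of $(V_j,x_j)_{1\le j\le N}$ that trains produce at time $T$ has nonempty interior.
\end{theorem}

\begin{notations}
Put $v_j=V_j-E_j$, and write $f_j=\sum_{k\geq0} f_{j,k}(x_j)v_j^k$ and $a_j=\sum_{k\geq0} a_{j,k}(x_j)v_j^k$ for the Taylor series at $v_j=0$. Thus $f_{j,0}=I_j$. The field $F_j=f_j\partial_{v_j}+a_j\cdot\partial_{x_j}$ has the homogeneous parts
\[
F_{j,-1}=I_j\,\partial_{v_j},\qquad
F_{j,k}=v_j^{k+1}f_{j,k+1}\,\partial_{v_j}+v_j^k\,a_{j,k}\cdot\partial_{x_j}\quad(k\ge0).
\]
A cell is \emph{free} if the coordinate fields of all its neuronal variables are tangent to $M$. Let $\Omega$ be the open subset of $M$ on which all occupancies are positive, all gates lie in $(0,1)$ and all $v_j$ are nonzero. It is not empty. The first two properties hold after any period of constant positive light, and no $v_j$ vanishes identically on $M$.
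\end{notations}

The first lemma shows that the homogeneous parts can be reached through any photocycle. Its assumptions on the cells are those of Theorem \ref{rank}.

\begin{lemma}\label{expansion}
Suppose that some cell is not free. There is a nonempty set $J$ of cells that are not free such that the fields
\[
D=\sum_{j\in J}F_{j,-1},\qquad H_k=\sum_{j\in J}F_{j,k}+K_k\quad(k\ge1)
\]
are tangent to $M$, where $K_k$ is a field in the neuronal variables of the cells outside $J$. Moreover, for $j\in J$, no nonzero analytic function of $x_j$ vanishes identically on $M$.
\end{lemma}

\begin{proof}
We first describe one opsin. For a state $c$ put $\varepsilon_c=-B_{cc}$, and let $B_c$ be the corresponding column of $B$. The columns of open states are zero, so $BB_c=-\varepsilon_cB_c$. It follows that $B$ is diagonalizable. For $\nu>0$, its spectral projection for the eigenvalue $-\nu$ is
\[
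\Pi_\nu y=-\frac1\nu\sum_{\varepsilon_c=\nu}y_cB_c,
\]
and $\Pi_0=\mathrm{Id}-\sum_{\nu>0}\Pi_\nu$. Since light leads from closed to open states, $s(B_c)>0$ when $\varepsilon_c>0$.

Let $\varepsilon$ be the largest of the rates $\varepsilon_c$ over the cells that are not free. For each cell put
\[
\Lambda_j=\sum_{\nu-\mu=\varepsilon}\Pi_\mu A_j\Pi_\nu,\qquad b_j(y_j)=-s_j(\Pi_\varepsilon y_j),
\]
with the projections of its own opsin. Each $\Lambda_j$ is nilpotent. Each linear form $b_j$ is either zero or positive on $\Omega$. If $j$ is not free, then $\Lambda_j=\Pi_0A_j\Pi_\varepsilon$ by the choice of $\varepsilon$, so $b_j\circ\Lambda_j=0$. Fix a cell $i$ that is not free and has $b_i\neq0$.

Let $X'$ be $X$ with the neuronal components of the free cells removed. It is tangent to $M$. The field $(e^{\tau Y})^*X'$ is obtained from $X'$ by replacing $A_j$ with $e^{-\tau B_j}A_je^{\tau B_j}$ and $s_j(y_j)$ with $s_j(e^{\tau B_j}y_j)$. It is a finite sum of exponentials in $\tau$, so by (O3) each coefficient is tangent to $M$. The coefficient of $e^{-\varepsilon\tau}$ is
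\[
U=\sum_j(\Lambda_jy_j)\cdot\partial_{y_j}+\sum_{j\text{ not free}}b_j(y_j)\,v_j\partial_{v_j}.
\]
Its flow at time $-\tau$ sends $y_j$ to $e^{-\tau\Lambda_j}y_j$ and, when $j$ is not free, $v_j$ to $e^{-b_j\tau}v_j$. It fixes the other variables.

Now consider $X_\tau=(e^{-\tau U})^*X'$. Its $y_j$-component is $\zeta_j(\tau)=e^{\tau\Lambda_j}A_je^{-\tau\Lambda_j}y_j$, a polynomial in $\tau$. When $j$ is not free, its $x_j$-component is $a_j(E_j+e^{-b_j\tau}v_j,x_j)$ and its $v_j$-component is
\[
e^{b_j\tau}f_j(E_j+e^{-b_j\tau}v_j,x_j)+v_j\big(\tau\, b_j(\zeta_j(\tau))-s_j(e^{-\tau\Lambda_j}y_j)\big).
\]
Let $q\in\Omega$. The vector $X_\tau(q)$ is analytic in $\tau\in\R$ and lies in $T_qM$ for small $\tau$, hence for all $\tau$. For large $\tau$ we have the absolutely convergent expansion
\[
X_\tau(q)=(\text{polynomial in }\tau)+\sum_{\substack{j\text{ not free}\\ b_j\ne0}}\ \sum_{k\ge-1}e^{-kb_j(q)\tau}F_{j,k}(q).
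\]
The exponents $kb_j(q)$ form a locally finite set that is bounded below. Apply a linear form that vanishes on $T_qM$, and let $\tau\to+\infty$. By uniqueness of asymptotic expansions, we obtain for each $\mu\ne0$
\begin{equation}\label{coefficient}
\sum_{(j,k):\ kb_j(q)=\mu}F_{j,k}(q)\in T_qM .
\end{equation}

By (O2) and Baire's theorem, there is a dense set of points of $\Omega$ at which a relation $kb_i=k'b_j$, with integers $k,k'$, holds only if it holds on all of $M$. Let $J$ be the set of cells $j$ that are not free and have $b_j=b_i$ on $M$. At these points, (\ref{coefficient}) with $\mu=-b_i(q)$ gives $D(q)\in T_qM$. With $\mu=kb_i(q)$ it gives $H_k(q)\in T_qM$, where $K_k$ is the sum of the $F_{j,k'}$ such that $j$ is not free, $j\notin J$ and $k'b_j=kb_i$ on $M$. By continuity and (O2), these fields are tangent to $M$.

Finally, let $j\in J$. At a point of $\Omega$, the $x_j$-components $v_j^ka_{j,k}$ of the $H_k$ span the space of the gates, by (H1). So the projection of $\Omega$ on $x_j$ is open, which gives the last assertion.
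\end{proof}

The second lemma will identify the locked pairs.

\begin{lemma}\label{degree}
Let $\kappa$ be an analytic function on a connected analytic manifold, and $\mathcal E$ a finite-dimensional space of analytic functions on it. Suppose that for infinitely many positive integers $k$ there are nonzero $S_k,S_k'\in\mathcal E$ with $S_k=\kappa^kS_k'$. Then $\kappa$ is constant.
\end{lemma}

\begin{proof}
If not, $\kappa$ is transcendental over $\R$ in the field of quotients of analytic functions. Choose a basis of the span of $\mathcal E$ over the subfield $\R(\kappa)$. After dividing the basis by a common denominator, we may assume that the coordinates of all elements of $\mathcal E$ are polynomials in $\kappa$ of degree at most some $k_0$. A nonzero coordinate of the identity $S_k=\kappa^kS_k'$ then gives $k\le k_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rank}]
The two cases exclude each other. Suppose that no two cells are locked and that some cell is not free. Take $J$ from Lemma \ref{expansion} and fix $i\in J$. We show that $i$ is free, which is a contradiction.

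\emph{Step 1: new coordinates.} Work on a nonempty connected open subset $\Omega'$ of $\Omega$ on which $I_j\neq0$ for all $j\in J$. For these cells replace $v_j$ by $\varphi_j=v_j/I_j(x_j)$. In the coordinates $(\varphi_j,x_j)$,
\[
D=\sum_{j\in J}\partial_{\varphi_j},\qquad
F_{j,k}=I_j^kR_{j,k}\,\varphi_j^{k+1}\partial_{\varphi_j}+\varphi_j^k\,G_{j,k},
\]
where
\[
R_{j,k}=f_{j,k+1}-\frac{\langle\nabla I_j,a_{j,k}\rangle}{I_j},\qquad G_{j,k}=I_j^k\,a_{j,k}\cdot\partial_{x_j}
\]
depend only on $x_j$. The function $R_{j,k}$ is the coefficient of $v_j^{k+1}$ in the function $R$ of (H2). By (H2) and the last assertion of Lemma \ref{expansion}, there are infinitely many $k$ for which $R_{i,k}$ is not identically zero on $\Omega'$.

\emph{Step 2: if $j\in J$ and $j\ne i$, then $\varphi_j-\varphi_i$ is not identically zero on $\Omega'$.} Suppose that it is. Apply the tangent field $H_k$ to this function and divide by $\varphi_i^{k+1}$. We get $I_j^kR_{j,k}=I_i^kR_{i,k}$, that is,
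\[
R_{i,k}=\kappa^kR_{j,k}\qquad\text{with}\qquad\kappa=\frac{I_j}{I_i}=\frac{v_j}{v_i}.
\]
By Definition \ref{defcell}, all the $R_{i,k}$ and $R_{j,k}$ lie in one finite-dimensional space. It is spanned by the functions of $x$ that occur in $f$ and by the functions $\partial_lI/I$ and $x_l\partial_lI/I$, for the two cells. By Lemma \ref{degree}, $\kappa$ is constant. So $v_j=\kappa v_i$ on $M$ and the two cells are locked, contrary to our assumption.

\emph{Step 3: interpolation.} The field $D$ commutes with $K_k$ and with the $G_{j,k}$. Bracketing $H_k$ with $D$ therefore differentiates its coefficients in $\varphi_j$ and removes $K_k$. The derivatives of orders $1$ to $k+1$ of $\varphi^{k+1}$ span the polynomials of degree at most $k$. Hence, for every such polynomial $p$, the field
\begin{equation}\label{hermite}
\sum_{j\in J}\Big(I_j^kR_{j,k}\,p(\varphi_j)\,\partial_{\varphi_j}+\frac{p'(\varphi_j)}{k+1}\,G_{j,k}\Big)
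\end{equation}
is tangent to $M$ on $\Omega'$.

Choose $k\ge2N$ with $R_{i,k}\not\equiv0$. By Step 2, on a dense open subset of $\Omega'$ we have $R_{i,k}\neq0$ and $\varphi_j\ne\varphi_i$ for all $j\in J\setminus\{i\}$. At a point of this subset, Hermite interpolation gives a polynomial $p$ of degree less than $2N$ such that
\[
p(\varphi_i)=1,\qquad p(\varphi_j)=0\quad(j\in J\setminus\{i\}),\qquad p'(\varphi_j)=0\quad(j\in J).
\]
At that point (\ref{hermite}) is a nonzero multiple of $\partial_{\varphi_i}=I_i\partial_{v_i}$. By (O2), $\partial_{v_i}$ is tangent to $M$.

\emph{Step 4: conclusion.} Return to the original coordinates. Modulo $\partial_{v_i}$, the iterated brackets of $\partial_{v_i}$ with $X$ are the fields $\partial_V^ka_i\cdot\partial_{x_i}$, $k\ge1$. By (H1) they span the space of the gates at every point of $\Omega$. So $i$ is free, and the dichotomy is proved.

For the last assertion, use (O1) to choose $w$ of total duration less than $T$ at which $e$ is a submersion. Lengthen its last arc so that the total duration is $T$. The map $e$ is still a submersion at the new point, so its image contains an open subset of $M$. In case ii) this subset contains all small displacements of the neuronal variables, with the clock and the opsins fixed.
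\end{proof}

\begin{remark}
Condition (H2) cannot be dropped. Take three identical passive membranes, $f=g(E_L-V)$ with $g>0$ and $E_L\neq E$, with the same opsin state and distinct potentials. No two of them are locked, but $(V_1-V_2)/(V_1-V_3)$ is constant under every light.
\end{remark}

\subsection{The spike timing problem}

We now assume that the $N$ cells satisfy (H1) and (H2) and fire periodically under $\bar u$. The case $\bar u=0$ describes pacemakers. The case $\bar u>0$ includes cells that rest in the dark and fire under steady light.

Let $\Gamma$ and $\theta$ now denote the products of the maps of Section \ref{phase}, and let $\mathcal B$ be the product of the basins. Put $\omega=(1/P_1,\dots,1/P_N)$, and let $\rho_t$ be the translation of $\T^N$ by $t\omega$. If a train $w$ leads the initial state $q$ into $\mathcal B$, then
\[
\Theta(q,w)=\theta(q(t))-t\omega
\]
does not depend on $t$ once the train has ended. We call it the \emph{final pattern}. The trajectory converges to $\Gamma(\Theta(q,w)+t\omega)$, so the final pattern determines the spike times in the long run.

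Let $\Delta$ be the set of $\vartheta\in\T^N$ such that two cells are locked at $\Gamma(\vartheta)$. Two cells are \emph{twins} if they are locked at some points of their cycles. Thus $\Delta$ is empty exactly when there are no twins.

Twins have the same period, so whether they are locked depends only on $\vartheta_j-\vartheta_i$. Suppose that they are locked for two values of this difference, at distance $\delta\ne0$. Then $v_j(\cdot+\delta)=\kappa'v_j$ on the cycle. Comparing the maxima of $|v_j|$ gives $|\kappa'|=1$. Since $P_j$ is the least period of $v_j$, we get $\kappa'=-1$ and $\delta=1/2$. In that case $E_j$ is the mean of $V_j$ over the cycle. In all cases $\Delta$ is a finite union of tori of codimension one.

\begin{theorem}\label{timing}
Let $N$ cells satisfy (H1) and (H2) and fire periodically under $\bar u$. Let $\mathcal O$ be a connected component of $\T^N\setminus\Delta$. Let $Q\subset\mathcal B$ be a compact set with $\theta(Q)\subset\mathcal O$, and let $\mathcal O'\subset\mathcal O$ be compact. There is $T>0$ such that, for every $q\in Q$:
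\begin{itemize}
\item[i)] every $\vartheta^*\in\mathcal O'$ is the final pattern of a train that ends before $T$;
\item[ii)] if $t_1,\dots,t_N\ge T$ and $(-t_j/P_j)_j\in\mathcal O'$, then a train that ends before $T$ makes cell $j$ spike exactly at time $t_j$, for every $j$.
\end{itemize}
If there are no twins, one can take $\mathcal O=\mathcal O'=\T^N$, so that all patterns and all times $t_j\geq T$ are allowed. If there are twins, every final pattern obtained from a point of $\Gamma(\Delta)$ lies in $\Delta$.
\end{theorem}

The cells keep firing, and statement ii) prescribes one spike of each. The difficulty in the proof is that the system cannot be run backward and that, when $\bar u=0$, light can only be added.

\begin{notations}
For $w\in(0,\delta)^L$ put $\Psi_w(\vartheta)=\Theta(\Gamma(\vartheta),w)$. The cells are uncoupled, so $\Psi_w$ is a product of $N$ circle maps. It is smooth in $(w,\vartheta)$ and equals the identity at $w=0$. On $\Gamma_j$ the velocity has only neuronal components, so $d\theta_j$ is nonzero on the neuronal variables there.

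We fix $\delta$ so small that these trains keep $\Gamma(\T^N)$ in a compact part of $\mathcal B$ on which this last property persists, and that the factors of $\Psi_w$ lie in the neighborhood given by (P2) for $\eta=1/N$. We call these trains \emph{short}. Delaying a short train by $t$ replaces $\Psi_w$ with $\Psi_w^t=\rho_{-t}\Psi_w\rho_t$. Let $\mathcal S$ be the semigroup, and $\mathcal G$ the group, generated by the maps $\Psi_w^t$ with $w$ short and $t\in\R$.
\end{notations}

\begin{lemma}\label{transitive}
For $\vartheta\notin\Delta$, the map $w\mapsto\Psi_w(\vartheta)$ is a submersion at almost every short $w$. The set $\mathcal O$ is contained in one orbit of $\mathcal G$.
\end{lemma}

\begin{proof}
Case ii) of Theorem \ref{rank} holds at $\Gamma(\vartheta)$. Each $d\theta_j$ is nonzero on the neuronal variables of cell $j$ and vanishes on those of the other cells. So $(t,q)\mapsto\theta(q)-t\omega$ is a submersion on $M$ at $e(w)$ for every short $w$, and (O1) gives the first assertion.

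The $\mathcal G$-orbit of $\vartheta$ therefore has an interior point. Since $\mathcal G$ is a group of homeomorphisms, this orbit is open. The orbits that meet $\mathcal O$ are thus disjoint open sets that cover it, and $\mathcal O$ is connected.
\end{proof}

The next lemma says that the effect of a short train can be approximately undone by repeating the same train at well chosen times.

\begin{lemma}\label{inverse}
Every element of $\mathcal G$ is a uniform limit of elements of $\mathcal S$.
\end{lemma}

\begin{proof}
The uniform closure of $\mathcal S$ is a semigroup that is invariant under conjugation by the $\rho_t$. It suffices to show that it contains the inverse of each $\Psi=\Psi_w$.

Let $\psi_j$ be the factors of $\Psi$. The set of $t>0$ for which $\psi_j+t/P_j$ is not conjugate to a rotation is $P_j$-periodic, and by (P2) its density is less than $1/N$. So some $t>0$ lies in none of these $N$ sets. For this $t$, the pair $(\rho_t\Psi,\rho_t)$ is topologically conjugate to a translation of $\T^{2N}$. Hence, along a sequence of integers $k\to\infty$, both $(\rho_t\Psi)^k$ and $\rho_{kt}$ tend uniformly to the identity. Since
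\[
\rho_{-kt}(\rho_t\Psi)^k=\Psi^{(k-1)t}\circ\dots\circ\Psi^{t}\circ\Psi,
\]
the elements $\Psi^{(k-1)t}\circ\dots\circ\Psi^t$ of $\mathcal S$ tend uniformly to the inverse of $\Psi$.
\end{proof}

We now return from the torus to the full system.

\begin{lemma}\label{realize}
Let $Q_0\subset\mathcal B$ be a compact set of states at time $T_0$, and let $g\in\mathcal G$ and $\eta>0$. There is a train, acting after $T_0$, that leads every $q\in Q_0$ into $\mathcal B$ with a final pattern within $\eta$ of $g(\theta(q)-T_0\omega)$.
\end{lemma}

\begin{proof}
First let $g=\Psi_w^t$. There are arbitrarily large $t'$ with $\rho_{t'}$ arbitrarily close to $\rho_t$. Keep $u=\bar u$ until such a time $t'$. By (P1), the state is then uniformly close to $\Gamma(\rho_{t'}(\theta(q)-T_0\omega))$. Now apply $w$. By continuity the state stays in $\mathcal B$, and the final pattern is uniformly close to $\Psi_w^t(\theta(q)-T_0\omega)$.

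At the end of this train the states again form a compact subset of $\mathcal B$. By induction and uniform continuity, the lemma holds for all $g\in\mathcal S$. Lemma \ref{inverse} extends it to $\mathcal G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{timing}]
By compactness, it suffices to find a time $T$ that works for all $(q,\vartheta^*)$ near a given pair $(q^0,\vartheta^0)\in Q\times\mathcal O'$. Put $\vartheta=\theta(q^0)$. By Lemma \ref{transitive}, there are a short train $w^0$ at which $w\mapsto\Psi_w(\vartheta)$ is a submersion and an element $g\in\mathcal G$ with $g\Psi_{w^0}(\vartheta)=\vartheta^0$. Since $g$ is a diffeomorphism, there are $r\in(0,1/4)$ and a continuous family of short trains $w_z$ such that
\[
g\Psi_{w_z}(\vartheta)=\vartheta^0+z,\qquad z\in[-r,r]^N.
\]
We take $r$ so small that $\dot V_j>0$ on $\Gamma_j([-2r,2r])$ for every $j$.

Starting from $q^0$, wait until a late time $t$ with $\rho_t$ close to the identity. Then apply $w_z$. Once all the $w_z$ have ended, apply the train that Lemma \ref{realize} gives for $g$ and for the compact set of states reached as $z$ varies. We obtain trains $\tilde w_z$ that end before a common time $T_1$. The state at time $T_1$ is continuous in $z$ and in the initial state. If the approximations are good enough, then
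\begin{equation}\label{miranda}
\max_j|\Theta_j(q,\tilde w_z)-\vartheta_j^*-z_j|<\frac r2\qquad\text{for all }z\in[-r,r]^N
\end{equation}
when $(q,\vartheta^*)=(q^0,\vartheta^0)$. By continuity, (\ref{miranda}) holds on a compact neighborhood of this pair.

Regard $\Theta_j(q,\tilde w_z)-\vartheta_j^*$ as a number in $[-3r/2,3r/2]$. It exceeds $r/2$ on the face $z_j=r$ and is less than $-r/2$ on the face $z_j=-r$. By the Poincar\'e-Miranda theorem, these $N$ continuous functions have a common zero. This proves i).

For ii), take $\vartheta_j^*=-t_j/P_j$. Let $T\geq T_1$ be large and $t_j\ge T$. By (P1), the state of cell $j$ at time $t_j$ is as close as we wish to $\Gamma_j(\Theta_j(q,\tilde w_z)-\vartheta_j^*)$, uniformly in $q$ and $z$. So $\dot V_j(t_j)>0$ for all $z$, and $V_j(t_j)-V_{s,j}$ is positive on the face $z_j=r$ and negative on the face $z_j=-r$. The same theorem gives $z$ such that $V_j(t_j)=V_{s,j}$ for all $j$.

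Finally, the set of states at which two given cells are locked with a given $\kappa$ is closed and forward invariant. Along times $t\to\infty$ with $\rho_t\to\mathrm{id}$, the trajectory tends to $\Gamma(\Theta(q,w))$. So $q\in\Gamma(\Delta)$ implies $\Theta(q,w)\in\Delta$.
\end{proof}

\subsection{Minimal times and infinite populations}

\begin{corollary}
Under the assumptions of Theorem \ref{timing}, suppose that there are no twins. For every $u_{max}>0$ with $u_{max}\geq\bar u$, the minimal time to the target $\{V_j=V_{s,j}\text{ for all }j\}$ is finite and attained from every physiological state in $\mathcal B$. It is bounded on compact sets of such states.
\end{corollary}

\begin{proof}
Take $t_1=\dots=t_N=T$ in Theorem \ref{timing}. The minimum is attained by Filippov's theorem \cite[Chapter 10]{AS}, because the system is affine in $u$, the target is closed and trajectories are uniformly bounded on bounded time intervals.
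\end{proof}

In \cite{RTT}, minimal time spiking serves to compare neuron models. Theorem \ref{rank} shows that this comparison separates any two cells that are not locked, if one allows a conditioning stimulus. For $w\in(0,\infty)^L$, let $T_j(w)$ be the minimal time that cell $j$ needs to reach its threshold from the state $e(w)$. Each cell uses its own optimal control.

\begin{corollary}
Let two cells be as in Theorem \ref{rank}; they need not fire periodically. Suppose that, for all $w$ in a nonempty open set, both cells are below threshold at $e(w)$ and $T_1(w)=T_2(w)<\infty$. Then the two cells are locked.
\end{corollary}

\begin{proof}
If not, choose $w$ in this set at which $e$ is a submersion. By Theorem \ref{rank}, nearby trains move $(V_1,x_1)$ over a full neighborhood while all other variables stay fixed. Then $T_2$, and hence $T_1$, is constant on this neighborhood. Apply an optimal control of cell $1$ at $e(w)$ for the time $T_1(w)$. It induces a local diffeomorphism of the variables $(V_1,x_1)$, so some nearby initial point ends strictly above the threshold. That point reaches the threshold before $T_1(w)$, a contradiction.
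\end{proof}

Since identical cells at different phases are allowed in Theorem \ref{timing}, we can also treat infinitely many cells of finitely many types.

\begin{corollary}\label{population}
Consider $m$ types of cells that satisfy (H1) and (H2) and fire periodically under $\bar u$. Suppose that no two types are twins and that no $E_j$ equals the mean of $V_j$ over the cycle. Let $\chi_1,\dots,\chi_m$ be orientation-preserving homeomorphisms of $\T$, and let $\eta>0$. There is one train after which every cell of type $j$ that started on its cycle, at any phase $\vartheta$, has a final phase within $\eta$ of $\chi_j(\vartheta)$.
\end{corollary}

\begin{proof}
Divide $\T$ into finitely many arcs whose images under all the $\chi_j$ have length less than $\eta/2$. Place one cell of each type at each point of the subdivision. For this finite family, $\Delta$ is the set where two cells of the same type have the same phase. Each $\chi_j$ is isotopic to the identity, so our configuration and its image lie in the same component of the complement of $\Delta$.

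Lemma \ref{transitive} gives $g\in\mathcal G$ that sends one to the other. On all the cells of type $j$, the map $g$ acts by the same orientation-preserving diffeomorphism $g_j$. It agrees with $\chi_j$ on the subdivision, so it is everywhere within $\eta/2$ of $\chi_j$. Now apply Lemma \ref{realize} with accuracy $\eta/2$, with $T_0=0$ and with $Q_0$ the whole product of the cycles.
\end{proof}

For example, one train can nearly synchronize a population of one type while it splits a population of another type into two clusters, if both start with their phases spread uniformly.

\section{Application to classical neuron models}\label{applications}

We use the models of \cite[Section 3]{RTT}, with arbitrary positive conductances and capacitance. A constant applied current can be absorbed in the leak potential $E_L$. We assume that $E\ne E_K$. The rate functions are recalled in Appendix \ref{rates}.

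\subsection{The Morris-Lecar and reduced Hodgkin-Huxley models}

Each of these models has one gate $x$. Respectively,
\begin{align*}
Cf&=g_Kx(E_K-V)+g_{Ca}m_\infty(V)(E_{Ca}-V)+g_L(E_L-V),\\
Cf&=g_Kx^4(E_K-V)+g_{Na}m_\infty^3(V)(h_0+h_1x)(E_{Na}-V)+g_L(E_L-V),
\end{align*}
where $m_\infty$ is analytic with values in $(0,1)$ and $h_0,h_1$ are constants.

\begin{proposition}
Both models satisfy (H1) and (H2).
\end{proposition}

\begin{proof}
Let $x\in(0,1)$. Then $|a(V,x)|$ grows exponentially, as $V\to+\infty$ in the first model and as $V\to-\infty$ in the second. This gives (H1). Since $E\neq E_K$, the polynomial $I$ is not constant, and we can choose $x\in(0,1)$ with $I(x)I'(x)\ne0$. As $f$ grows at most linearly, $|R(\cdot,x)|$ grows exponentially. This gives (H2).
\end{proof}

\subsection{The complete Hodgkin-Huxley model}

Here $x=(n,m,h)$ and
\[
Cf=g_Kn^4(E_K-V)+g_{Na}m^3h(E_{Na}-V)+g_L(E_L-V).
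\]
The functions $\alpha_n$, $\alpha_m$ and $\beta_h$ are meromorphic in the complex plane. Each has poles, and their real parts are $10$, $25$ and $30$ respectively. The other three rates are exponentials with distinct nonzero exponents. So the six rates are linearly independent modulo polynomials.

\begin{proposition}\label{HH}
The Hodgkin-Huxley model satisfies (H1) and (H2). Take two such cells, each with a 3-state or a 4-state ChR2, at physiological states that are not frozen. If they are locked, then they have the same $E$, the same function $f$, the same neuronal state, and the same photoconductance under every light.
\end{proposition}

\begin{proof}
The independence of the rates gives (H1). It also gives (H2), because $f$ is affine in $V$ and $I$ is not constant.

Suppose that $v_2=\kappa v_1$ on $M$, and put $\ell(V)=E_2+\kappa(V-E_1)$. Neither cell is free. The field $D$ of Lemma \ref{expansion} is tangent to $M$, is not identically zero on $M$, and has only voltage components. So $Z=\partial_{v_1}+\kappa\partial_{v_2}$ is tangent to $M$. Differentiating $v_2=\kappa v_1$ along $X$ gives
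\begin{equation}\label{currents}
f_2(\ell(V),x_2)-\kappa f_1(V,x_1)=\kappa(s_2-s_1)(V-E_1)
\end{equation}
on $M$, for $V=V_1$. The flow of $Z$ extends this to nearby $V$, and analyticity extends it to all $V\in\R$.

Fix $V$ and differentiate (\ref{currents}) along the tangent fields $(e^{\tau Z})^*X-X$, which have no opsin component. We find that
\[
\langle\nabla_xf_2(\ell(V),x_2),a(\ell(V'),x_2)\rangle-\kappa\langle\nabla_xf_1(V,x_1),a(V',x_1)\rangle
\]
does not depend on $V'$. At a point of $\Omega$, and for all but finitely many $V$, no entry of the two gradients is zero. Comparing the poles in $V'$, we see that $\ell$ permutes $\{10,25,30\}$. The only real affine map that does so is the identity. Thus $\kappa=1$, $E_1=E_2$ and $V_1=V_2$.

The independence of the rates now gives, for each gate $l$,
\[
(1-x_{2,l})\,\partial_lf_2=(1-x_{1,l})\,\partial_lf_1,\qquad x_{2,l}\,\partial_lf_2=x_{1,l}\,\partial_lf_1 .
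\]
So $\partial_lf_1=\partial_lf_2$ and $x_1=x_2$. Letting $V$ vary, we see that $g_K/C$, $g_{Na}/C$, $E_K$ and $E_{Na}$ are the same for both cells. The left side of (\ref{currents}) is then a fixed function of $V$, so $s_2-s_1$ is constant on $M$. In the dark both photoconductances tend to $0$, so this constant is zero, and $f_1=f_2$.
\end{proof}

In particular, two Hodgkin-Huxley cells that differ only in their level of expression or in the attenuation of the light are never twins. To see this, write their stationary photoconductances under constant light as $\gamma_j\bar s(\lambda_ju)$, with $\gamma_j,\lambda_j>0$. For both ChR2 models, $\bar s$ is rational, vanishes at $0$ and has a positive finite limit at infinity. If the two functions agree on $[0,u_{max}]$, they agree for all $u\geq0$, and the limit gives $\gamma_1=\gamma_2$. If $\lambda_1<\lambda_2$, then $\bar s(u)=\bar s((\lambda_1/\lambda_2)^ku)\to0$ for every $u$, which is false. So $\lambda_1=\lambda_2$.

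\subsection{Conclusions}

Take any finite set of Hodgkin-Huxley cells that carry the same type of ChR2 and fire on exponentially stable cycles. Suppose that any two of them differ in their membrane equation, in their level of expression or in the attenuation of the light. By Theorem \ref{timing} and Proposition \ref{HH}, an arbitrarily weak modulation of one light gives them any pattern of phases, and can make them all spike at the same instant. Identical cells at distinct phases can be given any pattern with the same cyclic order. The constants of motion of sinusoidal phase models therefore have no counterpart in this model.

The results have definite limits. The cells are uncoupled, deterministic and exactly known. Periodic firing is an assumption of Theorem \ref{timing}; without it we obtain accessibility only. The FitzHugh-Nagumo model is polynomial, so it fails (H2) and is not covered. Finally, the proof gives no estimate of the time $T$ in terms of $N$ and $|u_1-\bar u|$, and it does not describe the time-optimal controls.

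\appendix
\section{Rate functions}\label{rates}

The Hodgkin-Huxley rates \cite{HH} are
\begin{align*}
\alpha_n(V)&=\frac{0.1-0.01V}{e^{1-0.1V}-1},&\alpha_m(V)&=\frac{2.5-0.1V}{e^{2.5-0.1V}-1},&\alpha_h(V)&=0.07e^{-V/20},\\
\beta_n(V)&=0.125e^{-V/80},&\beta_m(V)&=4e^{-V/18},&\beta_h(V)&=\frac1{e^{3-0.1V}+1}.
\end{align*}
The reduced model keeps the gate $n$ and uses $m_\infty=\alpha_m/(\alpha_m+\beta_m)$. In the Morris-Lecar model, $m_\infty$ is a logistic function and
\[
\alpha=\frac\phi2\cosh\Big(\frac\xi2\Big)(1+\tanh\xi),\qquad
\beta=\frac\phi2\cosh\Big(\frac\xi2\Big)(1-\tanh\xi),
\]
where $\phi>0$ and $\xi$ is an increasing affine function of $V$.

\begin{thebibliography}{99}
\bibitem{ABS} A. Agrachev, Y. Baryshnikov and A. Sarychev. Ensemble controllability by Lie algebraic methods. \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 921--938.
\bibitem{AS} A. Agrachev and Y. Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
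\bibitem{Arnold} V. I. Arnold. Small denominators I. Mappings of the circle onto itself. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 25 (1961), 21--86.
\bibitem{BST} M. Belhadj, J. Salomon and G. Turinici. Ensemble controllability and discrimination of perturbed bilinear control systems on connected, simple, compact Lie groups. \emph{Eur. J. Control} 22 (2015), 23--29.
\bibitem{Bonnard} B. Bonnard. Contr\^olabilit\'e des syst\`emes non lin\'eaires. \emph{C. R. Acad. Sci. Paris} 292 (1981), 535--537.
\bibitem{CR} S. Ching and J. T. Ritt. Control strategies for underactuated neural ensembles driven by optogenetic stimulation. \emph{Front. Neural Circuits} 7 (2013), 54.
\bibitem{Guck} J. Guckenheimer. Isochrons and phaseless sets. \emph{J. Math. Biol.} 1 (1975), 259--273.
\bibitem{Herman} M. R. Herman. Mesure de Lebesgue et nombre de rotation. In \emph{Geometry and Topology}, Lecture Notes in Math. 597, Springer, 1977, 271--293.
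\bibitem{HH} A. L. Hodgkin and A. F. Huxley. A quantitative description of membrane current and its application to conduction and excitation in nerve. \emph{J. Physiol.} 117 (1952), 500--544.
\bibitem{Krener} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control} 12 (1974), 43--52.
\bibitem{KZA} K. Kuritz, S. Zeng and F. Allg\"ower. Ensemble controllability of cellular oscillators. \emph{IEEE Control Syst. Lett.} 3 (2019), 296--301.
\bibitem{Li} J.-S. Li, I. Dasanayake and J. Ruths. Control and synchronization of neuron ensembles. \emph{IEEE Trans. Automat. Control} 58 (2013), 1919--1930.
\bibitem{MM} B. Monga and J. Moehlis. Phase distribution control of a population of oscillators. arXiv:1811.10562.
\bibitem{Nagano} T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. \emph{J. Math. Soc. Japan} 18 (1966), 398--404.
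\bibitem{Nandi} A. Nandi, H. Sch\"attler, J. T. Ritt and S. Ching. Fundamental limits of forced asynchronous spiking with integrate and fire dynamics. \emph{J. Math. Neurosci.} 7 (2017), 11.
\bibitem{Nikolic} K. Nikolic, N. Grossman, M. S. Grubb, J. Burrone, C. Toumazou and P. Degenaar. Photocycles of channelrhodopsin-2. \emph{Photochem. Photobiol.} 85 (2009), 400--411.
\bibitem{OGH} M. Orieux, A. Guillamon and G. Huguet. Optimal control of oscillatory neuronal models with applications to communication through coherence. arXiv:2311.08790.
\bibitem{RTT} V. Renault, M. Thieullen and E. Tr\'elat. Minimal time spiking in various ChR2-controlled neuron models. \emph{J. Math. Biol.} 76 (2018), 567--608. Section numbers refer to arXiv:1607.05625.
\bibitem{WS} S. Watanabe and S. H. Strogatz. Constants of motion for superconducting Josephson arrays. \emph{Physica D} 74 (1994), 197--253.
\end{thebibliography}

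\end{document}
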